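# On the implementation of zero-determinant strategies on graphs of actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-determinant (ZD) strategies allow one player of a repeated game to impose linear relations on long-run payoffs. Ueda showed that one such relation can be imposed by nearest-neighbor moves on a line, after the actions are reordered. We study several relations and an arbitrary graph of permitted moves, in finite games without discounting. We consider relations that a fully mixed ZD strategy enforces when moves are unrestricted. The coefficients of that strategy span a polytope, whose $k$ vertices correspond to $k$ actions. For an indecomposable polytope, such as a simplex or a simplicial polytope of dimension at least three, we characterize the graphs on which all relations with this polytope have ZD implementations. The criterion combines a disjoint-path condition with a strengthened rooted minor. If the $k$ actions can be placed freely, connectivity of order $k\log k$ is sufficient, and it is necessary in the worst case. Finally, a memory of $O(\log k)$ rounds suffices on every connected graph, and on the line this order is optimal in the worst case.

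## 1. Introduction

Press and Dyson [1] found that a player of the repeated prisoner's dilemma can impose a linear relation on the two payoffs, whatever the opponent does. Their zero-determinant (ZD) strategies were later extended to many players [2] and to general action spaces [3]. With many players it is natural to impose several relations at once, for example to fix the payoffs of several opponents. The linear algebra of such systems was studied in Ref. [4].

The control of a single relation is by now well understood. Ueda [5] gave a necessary and sufficient condition for a ZD strategy to exist. Dimou and McAvoy [6] characterized what strategies of arbitrary memory can enforce, and showed that two-point reactive learning strategies suffice. Feedback between two modes plays a similar role among pure strategies in stochastic games with deterministic transitions [7].

Less is known about a player who cannot jump between arbitrary actions, such as a particle on a lattice or a device whose setting changes by one notch at a time. Ueda [8] proved that a relation controlled by a ZD strategy can also be controlled by nearest-neighbor moves on a line, using the whole action set. That theorem treats one relation, and the order of the actions is chosen to suit it. It leaves open how the geometry of the permitted moves limits payoff control.

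Here we answer this question for systems of $d$ relations that are controlled by a fully mixed ZD strategy. Such a strategy determines a $d$-dimensional polytope $P$, and $k$ actions, called anchors, at its vertices. We ask on which graphs *all* systems with a given $P$ and given anchors can be implemented.

Theorem 1 gives a combinatorial condition that is sufficient for every $P$ and necessary for indecomposable $P$. It implies, for example, that with $d+1$ freely placed anchors the periodic $m$-dimensional lattice implements all such systems exactly when $d\le 2m-1$. Theorem 2 shows that, with freely placed anchors, the worst-case connectivity threshold has order $k\log k$. Theorem 3 shows that a memory of $O(\log k)$ rounds removes the obstruction on every connected graph. Thus one-dimensional motion can enforce any number of such relations without any reordering.

The closest mathematical precedent is the work of Linial, Lovász and Wigderson [9], who characterized connectivity by Tutte's harmonic embeddings [10]. Their argument handles the actions other than the anchors. The new difficulty lies at the anchors, where the available moves must span almost the whole tangent cone of $P$. The structure that this forces is related to the dominating clique models of Refs. [11, 12].

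Section 2 fixes notation. Sections 3, 4 and 5 prove the three theorems. Section 6 compares them with earlier results and extends the necessity statement beyond ZD strategies. Section 7 contains concluding remarks.

## 2. Preliminaries

### 2.1. Repeated games

We consider a finite game, repeated infinitely often with perfect monitoring and no discounting. The focal player has action set $A$. The other players are merged into one opponent with finite action set $Z$.

A *quantity* is a map $B:A\times Z\to\mathbb R^d$, whose components are typically affine combinations of payoffs. A strategy *enforces* $\langle B\rangle^*=0$ if
$$\lim_{\tau\to\infty}\frac1\tau\sum_{t=1}^\tau\mathbb E\big[B(a^{(t)},z^{(t)})\big]=0$$
for every strategy of the opponent. A strategy has *memory $n$* if, after the first $n$ rounds, its mixed action is a fixed function of the last $n$ action profiles.

Let $H$ be an undirected graph on $A$, and let $N(a)$ be the set of neighbors of $a$. A strategy is *$H$-local* if it always chooses $a^{(t+1)}\in\{a^{(t)}\}\cup N(a^{(t)})$.

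We will use the following standard fact twice.

**Lemma 1.** Consider a finite Markov decision process with transition probability $Q$ and vector reward $F$, which is irreducible under uniformly random controls. Suppose that all fully mixed stationary policies have the same average reward $g$. Then there is a function $h$ such that
$$g+h(s)=F(s,z)+\sum_{s'}Q(s'|s,z)h(s')\qquad(\forall s,\forall z).$$

*Proof.* Let $h$ solve the Poisson equation of the uniform policy, and let $e(s,z)$ be the right-hand side minus the left-hand side. For each $s$, the mean of $e(s,z)$ over $z$ is zero. Change the policy at one state $s^*$, choosing $z^*$ with probability $1/2$ and choosing uniformly otherwise. The new stationary distribution $\mu$ is positive, and the new average reward is $g+\mu(s^*)e(s^*,z^*)/2$. Hence $e(s^*,z^*)=0$. ∎

### 2.2. Zero-determinant strategies

**Definition 1.** A memory-one strategy $T$ is a *ZD strategy controlling $B$* if there are coefficients $c:A\to\mathbb R^d$ such that
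$$\sum_{a'}T(a'|a,z)\big(c(a')-c(a)\big)=B(a,z)\qquad(\forall a\in A,\ \forall z\in Z).\tag{1}$$

This is the equation of Ref. [8], imposed on each component. The sum of $\mathbb E[B]$ over rounds telescopes, so the strategy enforces $\langle B\rangle^*=0$.

We write $\operatorname{cone}$ for the set of nonnegative combinations, and put
$$K_a(c):=\operatorname{cone}\{c(v)-c(a):v\in N(a)\}.$$

**Lemma 2.** An $H$-local ZD strategy controlling $B$ exists if and only if some $c$ satisfies $B(a,z)\in K_a(c)$ for all $a$ and $z$.

*Proof.* Necessity follows from Eq. (1). Conversely, write $B(a,z)=\sum_{v\in N(a)}\alpha_v(a,z)(c(v)-c(a))$ with $\alpha_v\ge0$. For a large constant $W$, move to $v$ with probability $\alpha_v(a,z)/W$ and otherwise stay. Then Eq. (1) holds with coefficients $Wc$. ∎

Let $P\subset\mathbb R^d$ be a $d$-dimensional polytope, $d\ge1$, with vertices $p_1,\dots,p_k$. Its tangent cone at $p_i$ is $C_i:=\operatorname{cone}\{p_j-p_i:j\ne i\}$. Let $R=\{r_1,\dots,r_k\}$ be a set of $k$ labeled actions, called *anchors*.

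**Definition 2.** $B$ is *$P$-anchored at $R$* if $B(r_i,z)\in\operatorname{int}C_i$ for all $i$ and $z$.

Nothing is assumed at the other actions. For $d=1$, this says that $B$ is always positive at one action and always negative at another, which is the strict form of the condition in Ref. [5].

Suppose that the components of $B$ are linearly independent and that a fully mixed ZD strategy controls $B$. Then $B$ is anchored. Indeed, $P:=\operatorname{conv}c(A)$ is $d$-dimensional by Eq. (1). If $c(r_i)=p_i$, then $B(r_i,z)$ is a strictly positive combination of generators of $C_i$, so it lies in the interior. Conversely, every anchored quantity has a fully mixed ZD strategy: send $r_i$ to $p_i$, send all other actions to an interior point of $P$, and argue as in Lemma 2 with strictly positive $\alpha_v$.

We often use the following stability property.

**(S)** If $y\in\operatorname{int}\operatorname{cone}\{w_1,\dots,w_s\}$, the same holds after a sufficiently small perturbation of the $w$'s.

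To see this, surround $y$ by a simplex inside the cone, and write its vertices as fixed nonnegative combinations of the $w$'s. After the perturbation, these combinations still surround $y$.

### 2.3. Polytopes and graphs

We write $i\sim j$ if $[p_i,p_j]$ is an edge of $P$. The vectors $p_j-p_i$ with $j\sim i$ generate $C_i$.

The polytope $P$ is *indecomposable* if, whenever points $q_1,\dots,q_k$ satisfy $q_i-q_j=t_{ij}(p_i-p_j)$ with $t_{ij}\ge0$ for all $i\sim j$, all the $t_{ij}$ are equal. This holds when every two-dimensional face is a triangle [13, Chapter 15]. In particular, it holds for simplices and for simplicial polytopes of dimension at least three. By (S), when $d\neq2$ every anchored quantity is anchored at an indecomposable polytope.

**Definition 3.** A *fan model of $P$ in $H$, rooted at $R$*, consists of pairwise disjoint connected sets $V_1\ni r_1,\dots,V_k\ni r_k$ and a path $\pi_{ij}$ for each ordered pair $i\sim j$, such that:

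- $\pi_{ij}$ starts at $r_i$, ends in $V_j$, and lies in $V_i$ except for its last vertex;
- for each $i$, the paths $\pi_{ij}$ pairwise share only $r_i$.

Without the second requirement, this would be a rooted minor of the edge graph of $P$. A subdivision of that graph with branch vertices $R$ gives a fan model. For $i<j$, assign the interior of the path from $r_i$ to $r_j$ to $V_i$, let $\pi_{ij}$ be the whole path, and let $\pi_{ji}$ be its last edge reversed.

Besides Menger's theorem [14], Chernoff bounds and the Lovász local lemma [15], we use the following results.

**Proposition 1** (Balinski; Grünbaum [13, Chapter 11]). The edge graph of a $d$-dimensional polytope is $d$-connected and contains a subdivision of the complete graph on $d+1$ vertices.

**Proposition 2** (Cheriyan and Salavatipour [16]; see also [17]). There is an absolute constant $C_0$ with the following property. Let $S$ be a set of $k\ge2$ pairwise nonadjacent vertices of a graph. Suppose that any two of them are joined by $\theta$ paths that are disjoint outside $S$. Then there are $\lfloor\theta/(C_0\log k)\rfloor$ trees that contain $S$ and are pairwise disjoint outside $S$.

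## 3. Realization of ZD strategies by local transition probability

### 3.1. Main result

**Theorem 1.** Fix $H$, $P$ and $R$, and consider the following conditions.

- **(I)** For every finite $Z$, every quantity that is $P$-anchored at $R$ is controlled by an $H$-local ZD strategy.
- **(F1)** Every $u\notin R$ is joined to $d+1$ distinct anchors by paths that pairwise share only $u$.
- **(F2)** $H$ contains a fan model of $P$ rooted at $R$.

For every $P$, conditions (F1) and (F2) together imply (I), and (I) implies (F1). If $P$ is indecomposable, (I) holds if and only if both (F1) and (F2) hold.

*Proof.* Write $U:=A\setminus R$.

**Sufficiency.** Assume (F1) and (F2), and let $B$ be $P$-anchored. By (S), we can choose points $p'_j$ near $p_j$, any $d+1$ of which are affinely independent, such that
$$B(r_i,z)\in\operatorname{int}\operatorname{cone}\{p'_j-p'_i:j\sim i\}\qquad(\forall i,\forall z).\tag{2}$$

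*Step 1: harmonic coefficients.* Consider weights $w(u,v)\ge0$ for $u\in U$ and $v\in N(u)$, not necessarily symmetric. Call $w$ *proper* if $R$ can be reached from every $u$ along arcs of positive weight. For proper $w$, the system
$$c(r_j)=p'_j,\qquad\sum_{v\in N(u)}w(u,v)\big(c(v)-c(u)\big)=0\quad(u\in U)\tag{3}$$
has a unique solution $c_w$. It is the expected value of $p'_j$ at the first anchor $r_j$ hit by the random walk with weights $w$. By Cramer's rule, $c_w$ is a rational function of $w$, continuous on the proper weights.

*Step 2: the actions in $U$.* This step follows Ref. [9]. Fix $u\in U$. Take the paths in (F1), stopped at their first anchors, and let $v_0,\dots,v_d$ be their second vertices.

Give each interior vertex of these paths a single arc of weight one, to its successor. Give every other vertex of $U$ a single arc of weight one, to a neighbor closer to $R$. These weights are proper, and $c_w(v_0),\dots,c_w(v_d)$ are distinct points among the $p'_j$. Hence the rational function
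$$\det\big(c_w(v_1)-c_w(v_0),\dots,c_w(v_d)-c_w(v_0)\big)$$
is not identically zero.

For a dense set of strictly positive weights, these determinants are therefore nonzero for all $u$ at once. For such weights the vectors $c_w(v)-c_w(u)$, $v\in N(u)$, span $\mathbb R^d$. By Eq. (3), a strictly positive combination of them vanishes. Thus
$$K_u(c_w)=\mathbb R^d\qquad(\forall u\in U).\tag{4}$$

*Step 3: the anchors.* The paths $\pi_{ij}$ without their last vertices form a tree in $V_i$. Extend it to a spanning tree of $V_i$ rooted at $r_i$. For $\delta\ge0$, define weights $w_\delta$ by the following arcs.

- Each vertex of $V_i\setminus\{r_i\}$ has an arc of weight one to its parent.
- Each interior vertex of $\pi_{ij}$ also has an arc of weight $\delta$ to its successor on $\pi_{ij}$.
- Each vertex outside all the $V_i$ has an arc of weight one to a neighbor closer to $R$.

These weights are proper. Write $c_\delta:=c_{w_\delta}$. We have $c_0=p'_j$ on $V_j$.

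Let $u_{ij}$ and $x_{ij}$ be the second and last vertices of $\pi_{ij}$. The walk from $u_{ij}$ stays on $\pi_{ij}$ until it hits $r_i$ or $x_{ij}$. For $\delta>0$, it hits $x_{ij}$ first with some probability $\theta_{ij}>0$. Therefore
$$c_\delta(u_{ij})-p'_i=\theta_{ij}\big(c_\delta(x_{ij})-p'_i\big).$$
As $\delta\to0$, we have $c_\delta(x_{ij})\to p'_j$. Positive factors do not change a cone. Hence Eq. (2) and (S) give $B(r_i,z)\in\operatorname{int}K_{r_i}(c_\delta)$ for all $i$ and $z$, provided $\delta>0$ is small.

Fix such a $\delta$. By continuity and (S), these inclusions persist for weights near $w_\delta$. Choose such weights that also satisfy Eq. (4). Lemma 2 then gives (I).

**Necessity.** Translate $P$ so that $0\in\operatorname{int}P$. Put $\phi(r_i):=p_i$, and $\phi(u):=0$ for $u\in U$. For $Z=\{1,\dots,k\}$ and $0<\varepsilon<1$, define
$$B_\varepsilon(a,z):=(1-\varepsilon)p_z-\phi(a).\tag{5}$$
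This quantity is $P$-anchored because $(1-\varepsilon)p_z\in\operatorname{int}P$. We use (I) only for $B_{\varepsilon_n}$, along an arbitrary sequence $\varepsilon_n\to0$. Let $c_n$ be the coefficients given by Lemma 2.

The $p_z$ generate $\mathbb R^d$ as a cone, so $K_u(c_n)=\mathbb R^d$ for $u\in U$. In particular, for every $\lambda\ne0$, each $u\in U$ has a neighbor at which $\lambda\cdot c_n$ is strictly larger.

*Step 4: condition (F1).* Suppose that (F1) fails at $u$. By Menger's theorem, a set $S\not\ni u$ of at most $d$ vertices meets every path from $u$ to $R$. The points $c_n(S)$ lie in a hyperplane $\lambda\cdot y=\gamma$.

Starting from $u$, move to neighbors with larger $\lambda\cdot c_n$ until an anchor is reached. This path meets $S$, so $\lambda\cdot c_n(u)<\gamma$. The same argument for $-\lambda$ gives the opposite inequality. This contradiction proves (F1).

Since $K_u(c_n)=\mathbb R^d$ contains $-\sum_{v\in N(u)}(c_n(v)-c_n(u))$, some strictly positive combination of the vectors $c_n(v)-c_n(u)$ vanishes. Thus $c_n$ is harmonic on $U$ for some strictly positive weights. Let $h_l(a)$ be the probability that the corresponding walk from $a$ first meets $R$ at $r_l$. These probabilities depend on $n$, and
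$$c_n(a)=\sum_lh_l(a)c_n(r_l),\qquad\sum_lh_l(a)=1.\tag{6}$$
From now on, assume that $P$ is indecomposable.

*Step 5: the anchors converge to a copy of $P$.* The function $c_n$ is not constant on $R$, since otherwise Eq. (6) would force $B_{\varepsilon_n}=0$. Translation and positive scaling preserve all the cones $K_a$. We may thus assume that $c_n(r_1)=0$ and $\max_l|c_n(r_l)|=1$. Passing to a subsequence, we get $c_n(r_l)\to q_l$, where the $q_l$ are not all equal.

Suppose that $\lambda\cdot p_l$ is maximized only at $l=i$. For large $n$, we have $\lambda\cdot B_{\varepsilon_n}(r_l,i)>0$ for all $l\ne i$. Every action other than $r_i$ then has a neighbor with larger $\lambda\cdot c_n$. Hence $r_i$ maximizes $\lambda\cdot c_n$, and $\lambda\cdot q_i\ge\lambda\cdot q_l$ for all $l$. By continuity, this holds for every $\lambda$ in the closed normal cone $\Lambda_i$ of $P$ at $p_i$.

For $i\sim j$, the cone $\Lambda_i\cap\Lambda_j$ spans $(p_i-p_j)^\perp$, and all its elements are orthogonal to $q_i-q_j$. Hence $q_i-q_j=t_{ij}(p_i-p_j)$. Taking $\lambda\in\operatorname{int}\Lambda_i$ shows that $t_{ij}\ge0$. By indecomposability, the $t_{ij}$ have a common value. It is positive because the $q_l$ are not all equal. After a further translation and scaling,
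$$c_n(r_l)\to p_l\qquad(\forall l).\tag{7}$$

*Step 6: a neighbor for each edge of $P$.* Fix $i\sim j$, and define
$$f_{ij}:=h_j-2\sum_{l\ne i,j}h_l.$$
Write $B_{\varepsilon_n}(r_i,j)=\sum_{u\in N(r_i)}\alpha_u(c_n(u)-c_n(r_i))$ with $\alpha_u\ge0$. By Eq. (6),
$$(1-\varepsilon_n)p_j-p_i=\sum_{l\ne i}\beta_l\big(c_n(r_l)-c_n(r_i)\big),\qquad\beta_l:=\sum_u\alpha_uh_l(u)\ge0.$$
Apply a linear functional that is positive on all $p_l-p_i$ with $l\ne i$. By Eq. (7), the $\beta_l$ are bounded in $n$.

Because $[p_i,p_j]$ is an edge, another functional vanishes on $p_j-p_i$ and is positive on $p_l-p_i$ for $l\ne i,j$. Applying it shows that $\beta_l\to0$ for $l\ne i,j$. Consequently $\beta_j\to1$, and $\sum_u\alpha_uf_{ij}(u)\to1$.

We fix $n$ so large that, for every ordered pair $i\sim j$, the anchor $r_i$ has a neighbor in $\Omega_{ij}:=\{a:f_{ij}(a)>0\}$.

*Step 7: the fan model.* If $f$ is harmonic on $U$, then every component of $\{f>0\}$ contains an anchor. Otherwise the maximum of $f$ on that component would spread from neighbor to neighbor until it reached $R$.

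It follows that $W_i:=\{a:h_i(a)>1/2\}$ is connected and contains $r_i$. Likewise, $\Omega_{ij}$ is connected, and its only anchor is $r_j$. For fixed $i$, the sets $\Omega_{ij}$ are pairwise disjoint, because $h_j>h_l$ on $\Omega_{ij}$ for all $l\ne i,j$.

Let $M_{ij}=M_{ji}$ be the set of actions $a$, outside all the $W_l$, for which $\{l:h_l(a)>1/4\}=\{i,j\}$. The sets $W_i$ and $M_{ij}$ ($i<j$) are pairwise disjoint. If $a\in\Omega_{ij}\setminus(W_i\cup W_j)$, then
$$\sum_{l\ne i,j}h_l(a)<h_j(a)/2\le1/4.$$
Since $h_i(a)$ and $h_j(a)$ are at most $1/2$, both exceed $1/4$. Thus
$$\Omega_{ij}\subset W_i\cup W_j\cup M_{ij}.\tag{8}$$

Write $\pi^-$ for a path $\pi$ without its last vertex. For each $i\sim j$ with $i<j$, we choose two paths.

1. Take a path from $r_i$ through $\Omega_{ij}$ to $r_j$. Stop it at its first vertex in $W_j$, and call the result $\pi_{ij}$.
2. Take a path from $r_j$ through $\Omega_{ji}$ to $r_i$. Stop it at its first vertex in $W_i\cup\pi_{ij}^-$, and call the result $\pi_{ji}$.

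By Eq. (8), we have $\pi_{ij}^-\subset W_i\cup M_{ij}$ and $\pi_{ji}^-\subset W_j\cup M_{ij}$. These two paths are disjoint by construction. Hence the sets
$$V_i:=W_i\cup\bigcup_{j\sim i}\pi_{ij}^-$$
are pairwise disjoint and connected, and each $\pi_{ij}$ ends in $V_j$. For fixed $i$, the paths $\pi_{ij}$ share only $r_i$, since their other vertices lie in the disjoint sets $\Omega_{ij}$. This proves (F2). ∎

We remark that the test quantities (5) are very simple. Each is a function of $z$ minus a function of $a$, like the payoff difference in a two-player potential game [8].

Indecomposability cannot be omitted. Let $P$ be the square with vertices $(0,0),(1,0),(1,1),(0,1)$ in this order, and let $H$ be the four-cycle $r_1r_3r_2r_4$. Then (F2) fails. However, the coefficients $(0,0),(1,0),(1,\delta),(0,\delta)$ satisfy Lemma 2 for any given $P$-anchored quantity when $\delta>0$ is small.

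### 3.2. Lattices

In Ref. [8], the player chooses where the two special actions are placed. Accordingly, we say that $H$ *supports* $P$ if (I) holds for some choice of anchors.

**Corollary 1.** A Cartesian product of $m\ge1$ cycles, each of length at least four, supports the $d$-dimensional simplex if and only if $d\le2m-1$. A Cartesian product of $m\ge2$ paths, each with at least two vertices, supports it if and only if $d\le m-1$.

*Proof.* A product of $m$ cycles is the edge graph of a product of $m$ polygons, which has dimension $2m$. For $d+1\le2m$, Proposition 1 gives a subdivision that yields (F2), and connectivity that yields (F1). Conversely, (F2) requires anchors of degree at least $d$, so $d\le2m$. As $2m+1<4^m$, some action is not an anchor. Then (F1) gives $d+1\le2m$.

A product of $m$ paths is $m$-connected [18] and contains the edge graph of the $m$-cube. Hence it supports the simplex when $d+1\le m$. If $d\ge m$, then (F1) forces all $2^m$ corners to be anchors, because they have degree $m$. Now (F2) gives $m\ge d\ge2^m-1$, which is impossible for $m\ge2$. ∎

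Thus a particle on a periodic three-dimensional lattice can enforce every system of five relations that is anchored at a simplex, once the six anchors are suitably placed. With open boundaries, the corresponding number of relations is two.

## 4. Existence of local ZD strategies on highly connected graphs

Condition (F1) follows from connectivity $d+1$. We next show that (F2) can require much more.

**Theorem 2.** There are absolute constants $C,C'>0$ with the following properties.

1. For $k\ge2$, every graph of connectivity at least $Ck\log k$ supports every polytope with $k$ vertices.
2. For all sufficiently large $k$, some graph of connectivity at least $C'k\log k$ supports no polytope with exactly $k$ vertices, all pairwise adjacent.

The second part applies to simplices and to cyclic polytopes of dimension at least four [13]. The order $k\log k$ is therefore needed already for four relations.

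*Proof.* **Part 1.** Since $d+1\le k$, condition (F1) holds for any anchors. We will find distinct vertices $x_1,\dots,x_k$ and disjoint connected sets $Y_1,\dots,Y_k$ avoiding them, such that every $x_i$ has a neighbor in every $Y_j$. Then $r_i:=x_i$ and $V_i:=Y_i\cup\{x_i\}$ give a fan model whose paths are single edges.

We combine an extremal argument in the style of Mader [19] with contractions in an unbalanced bipartite graph, a device also used in Ref. [20]. Let $D$ be the least multiple of $8$ exceeding $C''k\log k$, where $C''$ is a large absolute constant. Choose $C$ so that the minimum degree of $H$ is at least $16D$.

A *system* consists of:

- a vertex set $X$;
- a family $\mathcal Y$ of disjoint connected vertex sets avoiding $X$;
- a set of *links* between $X$ and $\mathcal Y$.

A vertex $x$ may be linked to $Y$ only if it has a neighbor in $Y$, and it may have at most $D$ links. If there are $e$ links, put
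$$\Phi:=e-\tfrac{3D}4|X|-\tfrac D2|\mathcal Y|.$$
Call the system *admissible* if $|\mathcal Y|\ge D/2$ and $\Phi\ge-D^2/8$.

An admissible system exists. Put each vertex into $\mathcal Y$, as a singleton, independently with probability $1/8$. Let $X$ consist of the remaining vertices with at least $D$ chosen neighbors. By a Chernoff bound, each vertex is in $X$ with probability at least $7/16$. Some outcome therefore has $|X|>2|\mathcal Y|$. Giving each $x\in X$ exactly $D$ links, we obtain $\Phi>0$ and $|\mathcal Y|\ge D$.

Choose an admissible system with $|X|+|\mathcal Y|$ minimal. Let $\Gamma$ be the graph on $\mathcal Y$ in which two sets are adjacent when they are linked to a common vertex. We establish three properties.

*(a) Every $x\in X$ has more than $3D/4$ links, and every $Y\in\mathcal Y$ has a link.* A vertex with at most $3D/4$ links could be deleted without decreasing $\Phi$. Also $X\ne\emptyset$, since otherwise $\Phi\le-D^2/4$. Hence $|\mathcal Y|>3D/4$, and reducing $|\mathcal Y|$ by one preserves the size condition. A set without links could thus be deleted as well.

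*(b) Adjacent sets $Y,Y'$ are linked to more than $D/4$ common vertices.* Let there be $g$ such vertices, and let $x$ be one of them. Remove $x$ from $X$, and replace $Y,Y'$ by the connected set $Y\cup Y'\cup\{x\}$, which inherits their remaining links. We lose at most $D+g-1$ links, while the subtracted terms of $\Phi$ fall by $5D/4$. By minimality $\Phi$ must decrease, so $g>D/4$.

*(c) $\Gamma$ is $D/4$-connected.* Suppose that $\mathcal Y=\mathcal Y_1\cup\mathcal Y_2$, where both parts are proper subsets, $|\mathcal Y_1\cap\mathcal Y_2|\le D/4$, and no edge joins $\mathcal Y_1\setminus\mathcal Y_2$ to $\mathcal Y_2\setminus\mathcal Y_1$. The sets linked to a given $x$ form a clique of $\Gamma$. We can thus assign each $x$, with all its links, to one side. This gives two smaller systems, and by (a) both satisfy $|\mathcal Y_s|>3D/4$. By minimality, $\Phi_1,\Phi_2<-D^2/8$. Hence
$$\Phi=\Phi_1+\Phi_2+\tfrac D2|\mathcal Y_1\cap\mathcal Y_2|<-D^2/8,$$
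a contradiction.

By (a) and (b), we have $|X|>D/4\ge k$. Choose any distinct $x_1,\dots,x_k\in X$, and let $\mathcal N_i$ be the clique of sets linked to $x_i$. Add to $\Gamma$ a new vertex adjacent to all of $\mathcal N_i$, for each $i$. By (a), (c) and Menger's theorem, any two new vertices are joined by $D/4$ internally disjoint paths.

For large $C''$, Proposition 2 gives $k$ trees through the new vertices. Deleting the new vertices leaves disjoint families $\mathcal C_1,\dots,\mathcal C_k\subset\mathcal Y$, each meeting every $\mathcal N_i$. Each $\mathcal C_j$ is connected in $\Gamma$, because the neighborhood of every deleted vertex is a clique.

It remains to realize these connections in $H$. Color $X\setminus\{x_1,\dots,x_k\}$ independently and uniformly with $k$ colors. For each edge of $\Gamma$, use (b) and $D\ge8k$ to fix, in advance, $D/8$ of these vertices that are linked to both of its ends.

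The probability that they miss some color is at most $ke^{-D/(8k)}$. Each vertex serves at most $D^2$ edges, so this event is independent of all but at most $D^3$ of the others. For large $C''$,
$$(D^3+1)\,k\,e^{1-D/(8k)}\le1\qquad(\forall k\ge2).$$
By the local lemma, there is a coloring in which every edge sees every color.

Let $Y_j$ be the union of the members of $\mathcal C_j$, together with the vertices of color $j$ linked to them. These sets are disjoint and connected, and each contains a neighbor of every $x_i$.

**Part 2.** We use a random graph, as is done for dominating models in Ref. [11]. Let $L:=\lfloor\frac14k\log_2k\rfloor$, and include each possible edge on $L$ vertices with probability $1/2$. With probability tending to one, any two vertices have at least $L/5$ common neighbors. The connectivity is then at least $L/5$.

Call an ordered pair $(i,j)$, $i\ne j$, *indirect* if $r_i$ has no neighbor in $V_j$. In a fan model of a polytope with pairwise adjacent vertices, there are at most $L$ indirect pairs. Indeed, for such a pair the second vertex of $\pi_{ij}$ lies in $V_i$, and these second vertices are all different.

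There are at most $L^k(k+1)^L=\exp(O(k\log^2k))$ choices of anchors and disjoint sets $V_i\ni r_i$. Fix one, and let $J$ index the $\lfloor k/2\rfloor$ smallest sets. Each of these has size at most $2L/k\le\frac12\log_2k$.

The pairs $(i,j)$ with $i\notin J$ and $j\in J$ are indirect independently, each with probability at least $k^{-1/2}$. For large $k$, the expected number of indirect pairs among them is at least $k^{3/2}/5\ge2L$. The probability of having at most $L$ is thus at most $\exp(-k^{3/2}/40)$.

By a union bound, with probability tending to one there is no fan model for any anchors. A polytope with pairwise adjacent vertices has only triangular two-dimensional faces, so Theorem 1 completes the proof. ∎

## 5. Realization of payoff control on any connected graph by longer memory

We now show that a short memory overcomes the obstructions above. The player records a label in its own trajectory. Signaling through action sequences is a familiar device in games with bounded memory [21]. Here the payoffs incurred while signaling must also be compensated exactly.

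**Theorem 3.**

1. Let $H$ be connected, and let $B$ be $P$-anchored at $R$, where $P$ is any polytope with $k$ vertices. Then an $H$-local strategy with memory $6\lceil\log_2k\rceil+14$, starting at $r_1$, enforces $\langle B\rangle^*=0$. Moreover, $\sum_{t=1}^\tau\mathbb E[B]$ is bounded uniformly in $\tau$ and in the opponent's strategy.
2. Let $H$ have maximum degree $\Delta$, and let $B(a,z)=\psi(z)-\phi(a)$, where $\psi(Z)$ affinely spans $\mathbb R^d$. Every $H$-local memory-$n$ strategy that enforces $\langle B\rangle^*=0$ satisfies $(\Delta+1)^{n+1}\ge d+1$.

For a simplex, the quantities (5) therefore need memory at least $\log_3k-1$ on a line. This shows that the order in the first part is optimal in the worst case.

*Proof.* **Part 1.** Translate $P$ so that $0\in\operatorname{int}P$. For $0<\eta<1/|A|$, put
$$v_j(a):=\big(1-\eta\operatorname{dist}(a,r_j)\big)p_j,\qquad P_a:=\operatorname{conv}\{v_1(a),\dots,v_k(a)\}.$$
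Each $P_a$ contains $0$ in its interior. By (S), we can fix $\eta$ so small that
$$B(r_i,z)\in\operatorname{cone}\{v_j(r_i)-p_i:j\ne i\}\qquad(\forall i,\forall z).\tag{9}$$

Play is divided into blocks, each with a label $j\in\{1,\dots,k\}$. Let $a$ be the action just before the block.

- If $a=r_j$, the block is a *rest*: one round in which $a$ is repeated.
- Otherwise the block is a *trip* of $\ell:=3\lceil\log_2k\rceil+7$ rounds. It ends at a fixed neighbor of $a$ that is closer to $r_j$. Its route is specified below.

Assign to the block the point $q:=v_j(a)$, and let $b$ be the sum of $B$ over its rounds. The first block is a rest at $r_1$.

Suppose that a block ends at $a'$. We claim that $q+\varepsilon b\in P_{a'}$ for all small $\varepsilon>0$. After a rest, this follows from Eq. (9). After a trip, $q=s\,v_j(a')$ with $0<s<1$, so $q\in\operatorname{int}P_{a'}$. There are finitely many cases, so a single $\varepsilon$ works for all of them.

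The player chooses the next label $j'$ from a distribution under which $v_{j'}(a')$ has mean $q+\varepsilon b$. Numbering the blocks, we obtain
$$\mathbb E[q_{\nu+1}-q_\nu\mid\text{history through block }\nu]=\varepsilon b_\nu.$$
Let $M\le\tau$ be the index of the block containing round $\tau$. The event $\{M\ge\nu\}$ is decided before block $\nu$ starts. Hence
$$\varepsilon\,\mathbb E\sum_{\nu=1}^Mb_\nu=\mathbb E[q_{M+1}-q_1].$$
The right-hand side is bounded. The sum on the left differs from the sum of $B$ over the first $\tau$ rounds by at most $\ell\max|B|$. This proves the required bound.

It remains to bound the memory. Write $1$ for a round in which the action changes and $0$ otherwise. A rest is the word $0$. A trip with label $j$ is the word
$$11110\ \ \omega_1\cdots\omega_{\lceil\log_2k\rceil}\ \ 10,$$
where the words $\omega_s\in\{000,110\}$ encode the binary digits of $j-1$. The initial $1111$ consists of two excursions to a fixed neighbor and back, and each $11$ in a digit is one such excursion. The final $1$ is the step toward $r_j$. Every block ends in $0$, so $1111$ occurs exactly at the starts of trips.

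The last $2\ell$ actions reveal the last $2\ell-1$ symbols. They therefore locate every trip that meets the last $\ell$ rounds and whose initial $1111$ is complete. Any other round among the last $\ell$ is a rest if its symbol is $0$, and belongs to a newly started trip if its symbol is $1$.

Thus the last $2\ell$ profiles determine the last completed block, its values of $q$ and $b$, and the part of the current block played so far. The player draws each action from its conditional distribution given that part. This produces the prescribed distribution of labels, whatever the opponent does during the block. The memory is $2\ell$, as claimed.

**Part 2.** Regard the windows of $n$ consecutive profiles as states. Under uniformly random play by the opponent, choose a recurrent class $\Sigma$ that is reached with positive probability. It is closed under every action of the opponent.

Let the opponent play uniformly until $\Sigma$ is reached, and use any fully mixed stationary policy afterwards. The overall average of $B$ is zero. Neither the probability of reaching $\Sigma$ nor the contribution of the other classes depends on this policy. Hence the average within $\Sigma$ is a constant $g$. Lemma 1 applies with the reward
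$$F(s,z)=\psi(z)-\sum_aT(a|s)\phi(a).$$

Fix $s\in\Sigma$ and $z_0\in Z$. Starting from $s$, let the opponent play $z$ once and then $z_0$ for $n$ rounds. Let $a_0,\dots,a_n$ be the player's actions. Summing the identity of Lemma 1 gives
$$(n+1)g+h(s)-F(s,z)=\mathbb E\Big[\sum_{t=1}^nB(a_t,z_0)+h\big((a_1,z_0),\dots,(a_n,z_0)\big)\Big].$$
By locality, the expression in brackets takes values in a set of at most $(\Delta+1)^{n+1}$ points that does not depend on $z$. The right-hand side lies in the convex hull of this set. As $z$ varies, the left-hand side affinely spans $\mathbb R^d$. The set must therefore have at least $d+1$ points. ∎

## 6. Discussion

We first relate our setting to Refs. [5, 8]. For one relation, there is an exact criterion for each individual quantity, without any strictness assumption. Put
$$A_+:=\{a:B(a,z)\ge0\ \forall z\},\qquad A_-:=\{a:B(a,z)\le0\ \forall z\}.$$

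**Proposition 3.** For $d=1$, an $H$-local ZD strategy controlling $B$ exists if and only if every action lies on a path, possibly a single vertex, from $A_+$ to $A_-$.

*Proof.* By Lemma 2, we need coefficients $c$ for which every $a\notin A_-$ has a higher neighbor and every $a\notin A_+$ has a lower neighbor. Given such $c$, ascending and descending from any action produces the required path.

Conversely, add a vertex $s$ joined to $A_+$, a vertex $t$ joined to $A_-$, and the edge $st$. Every vertex now lies on a cycle through $st$, so the graph is 2-connected. By the $st$-numbering theorem [22], its vertices can be ordered from $s$ to $t$ so that every other vertex has a lower and a higher neighbor. This order gives $c$. ∎

The complete graph gives the existence condition of Ref. [5], and a suitably ordered line gives the one-dimensional implementation of Ref. [8].

One may also ask whether the obstruction in Theorem 1 is an artifact of Definition 1. Call a memory-one strategy *$B$-based* if $T(\cdot|a,z)$ depends on $z$ only through $B(a,z)$. The one-dimensional strategy of Ref. [8] has this property. Within this class, the only further freedom is to abandon some actions.

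**Theorem 4.** Let $H$ be connected and let $P$ be indecomposable. The following conditions are equivalent.

1. For every finite $Z$ and every $B$ that is $P$-anchored at $R$, some $H$-local $B$-based strategy enforces $\langle B\rangle^*=0$ from every initial action.
2. Some induced subgraph of $H$ containing $R$ satisfies (F1) and (F2).

*Proof.* Assume the second condition. The player walks to the subgraph and then uses the strategy of Theorem 1. This strategy can be chosen $B$-based, because the numbers $\alpha_v$ in Lemma 2 can be chosen as functions of $a$ and $B(a,z)$.

Assume the first condition. With the notation of Eq. (5), take $Z=\{1,\dots,k\}^A$ and
$$B(a,z)=(1-\varepsilon)p_{z_a}-\phi(a).$$
A $B$-based strategy then depends only on $a$ and $z_a$. Let $A'$ be a minimal nonempty set of actions that the strategy never leaves. On $A'$ we have a Markov decision process with state $a$ and control $z_a$, which is irreducible under uniform controls.

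The opponent can realize any stationary policy by drawing the coordinates of $z$ independently in each round. All these policies thus have average reward zero. By Lemma 1, Eq. (1) holds on $A'$ with $c=-h$. Hence $H[A']$ carries a local ZD strategy for the restriction of $B_\varepsilon$.

For small $\varepsilon$, we have $R\subset A'$. Indeed, fix $\lambda$ that is maximized over $P$ only at $p_i$. As in Step 5, no action other than $r_i$ can maximize $\lambda\cdot c$ on $A'$. Finally, choose a sequence $\varepsilon_n\to0$ along which $A'$ is constant, and apply Steps 4–7 to $H[A']$. ∎

A fan model in a subgraph is also a fan model in $H$. The lower bound in Theorem 2 therefore holds for all the strategies in Theorem 4.

## 7. Concluding remarks

For relations anchored at an indecomposable polytope, we have characterized the graphs that always allow a local ZD implementation. With freely placed anchors, the characterization gives exact limits for simplices on lattices and a worst-case connectivity threshold of order $k\log k$. With a memory of $O(\log k)$ rounds, every anchored quantity can be controlled on every connected graph.

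Two comments on the assumptions are in order. First, the strict inclusion in Definition 2 matters when $d\ge2$. Let $P$ be indecomposable, and run Steps 4–6 with $\varepsilon=0$. For each $i\sim j$, some neighbor $u$ of $r_i$ then has $h_j(u)>0$ and $c(u)\in[p_i,p_j]$. This point is on the boundary of $P=\operatorname{conv}c(A)$, so $u\notin U$, and hence $u=r_j$. Without strictness, therefore, a local ZD strategy can require a direct move for every edge of $P$.

Second, for decomposable polytopes, which include all polygons other than triangles, we have proved only that (F1) is necessary and that (F1) and (F2) together are sufficient. The square in Section 3.1 shows that an exact criterion must account for coefficients on several different scales. We have not determined such a criterion.
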